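# Sorting the Deviations: A Short Proof of the Welfare Guarantee for Online Submodular Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the repeated allocation of agents to resources under an unknown, context-dependent, monotone *DR-submodular* welfare. Sessa, Bogunovic, Krause and Kamgarpour (2021) showed that no-regret agents rewarded with upper confidence bounds obtain, up to learning errors, a fraction $\max\{1-c_{\rm avg},(1+c_{\rm wc})^{-1}\}$ of the best welfare in hindsight. Here $c_{\rm avg}$ and $c_{\rm wc}$ are two curvatures of the game. We give a shorter, self-contained proof. It *sorts* the agents' unilateral deviations coordinate by coordinate, which leaves an expression that is symmetric in the played and the optimal allocation. One estimate of this expression, read in both directions, gives both factors. The proof also allows the curvatures to be measured on a smaller box.

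## 1. Introduction

A bike-sharing operator decides every night where its trucks should leave their vehicles, and learns only afterwards how many trips that placement has served. Extra vehicles help less and less, demand changes with the weather, and the joint placements are too many to enumerate.

For problems of this kind, Sessa et al. (2021) introduced D-SubUCB, an algorithm in which each agent minimizes its own regret against an optimistic estimate of the welfare. Their main theorem (Thm 1 in their paper) compares the resulting welfare with that of the best fixed allocation. We show that this theorem follows from bubble sort and a linear bound on the increments of the welfare.

### 1.1. Related work

**Efficiency of submodular games.** The factor $1/(1+c)$ goes back to Conforti & Cornuéjols (1984) for the greedy algorithm and to Vetta (2002) for games. Sessa et al. (2019) obtained it for continuous actions in the smoothness framework of Roughgarden (2015). The proof of Sessa et al. (2021), the only one of their theorem that we know, extends that argument. It bounds the sum of the players' marginal contributions, telescopes their deviations along a path from $\mathbf x$ to $\mathbf x+\mathbf y$, and derives two time-summed inequalities from an imported proposition on curvature. We need none of these steps. We keep their passage from optimistic rewards to true welfare.

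**Local search and rearrangements.** For set functions, the inequality in our Lemma 3 is known from local search. Lee et al. (2009, Lemma 2) prove it at local optima by an argument due to Vondrák, which estimates additions and deletions separately. The closest argument to ours is that of Bruggmann & Zenklusen (2017, Theorem 1), who treat all neighbors at once by identifying the Lovász extension with the convex closure. Sorting is an elementary counterpart of their argument, and it applies directly to vector actions. That sorting cannot increase a submodular sum is the classical rearrangement, or uncrossing, principle (Lorentz, 1953; see also Pinelis, 2019). We prove the case that we use. Expressing curvature through a linear part of the objective is also a known idea (Sviridenko et al., 2017).

**Kernel confidence bounds.** The probabilistic input is the usual confidence bound for kernel regression (Abbasi-Yadkori et al., 2011; Abbasi-Yadkori, 2013). We include a proof by the standard method of mixtures and claim no novelty for it.

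### 1.2. Contributions

- We prove the guarantee of D-SubUCB from one sorting step and one symmetric estimate, without assuming differentiability.
- The proof never adds two allocations. The curvatures can therefore be taken at $x_{\max}\mathbf 1$ instead of $2x_{\max}\mathbf 1$, which can only improve the factor.
- We make explicit two provisos of the original statement, on the sign of the error term and on a union bound over resources. Examples show that neither can be dropped.

### 1.3. Notation

We write $[n]=\{1,\dots,n\}$. The $j$-th coordinate of $\mathbf u$ is $\mathbf u[j]$, and $\mathbf e_j$ is the $j$-th unit vector. Inequalities, minima $\mathbf u\wedge\mathbf v$ and maxima $\mathbf u\vee\mathbf v$ are coordinate-wise. We set $0\cdot\infty=0$.

## 2. Problem formulation

There are $N$ players and $R$ resources. Player $i$ has actions $\mathcal X^i\subseteq[0,x_{\max}]^R$, and $\boldsymbol{\mathcal X}=\prod_i\mathcal X^i$. The *deviation* $(y^i,x^{-i})$ is the allocation $\mathbf x$ with the action of player $i$ replaced by $y^i$. In context $z\in\mathcal Z$, the welfare is $\gamma(\mathbf x,z)=\sum_{r=1}^R\gamma^r(\mathbf x,z)$.

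Fix $\bar x\ge x_{\max}$, and let $\mathcal D=[0,\bar x]^{NR}$ and $\bar{\mathbf x}=\bar x\mathbf 1$. The curvatures and proofs of Sessa et al. (2021) use $\bar x=2x_{\max}$. On $\mathcal D$, each $\gamma^r(\cdot,z)$ is nondecreasing, vanishes at $\mathbf 0$, and has the following property.

**Def 1** (DR-submodularity). *A function $f:\mathcal D\to\mathbb R$ is DR-submodular if*
$$f(\mathbf u+k\mathbf e_j)-f(\mathbf u)\ge f(\mathbf v+k\mathbf e_j)-f(\mathbf v)$$
*whenever $\mathbf u\le\mathbf v$, $k\ge0$, and all four points lie in $\mathcal D$.*

In round $t$ the players choose $\mathbf x_t$ and a possibly adaptive adversary chooses $z_t$. The values $r^r_t=\gamma^r(\mathbf x_t,z_t)+\xi^r_t$ are then observed. Given the past and $(\mathbf x_t,z_t)$, each $\xi^r_t$ is $\sigma$-sub-Gaussian. Each $\gamma^r$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k^r$ on $\boldsymbol{\mathcal X}\times\mathcal Z$.

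**Performance benchmark.** Writing $\gamma_t=\gamma(\cdot,z_t)$, we compare
$$W=\sum_{t=1}^T\gamma_t(\mathbf x_t)\qquad\text{with}\qquad \mathrm{OPT}=\max_{\mathbf y\in\boldsymbol{\mathcal X}}\sum_{t=1}^T\gamma_t(\mathbf y).$$

## 3. The D-SubUCB approach

### 3.1. Game dynamics

After round $t$, player $i$ receives a reward function $f^i_t:\mathcal X^i\to\mathbb R$ and feeds it to a no-regret algorithm. That algorithm enters the analysis only through the following quantity.

**Def 2** (Regret). $\;R^i(T)=\max_{x\in\mathcal X^i}\sum_{t=1}^T\big[f^i_t(x)-f^i_t(x^i_t)\big]$.

### 3.2. RKHS regression

Fix a resource $r$ and $\lambda>0$. Let $p_s=(\mathbf x_s,z_s)$, $K_t=[k^r(p_s,p_{s'})]_{s,s'\le t}$, $k_t(p)=[k^r(p,p_s)]_{s\le t}$ and $\boldsymbol r_t=[r^r_s]_{s\le t}$. The algorithm computes
$$\mu^r_t(p)=k_t(p)^\top(K_t+\lambda I)^{-1}\boldsymbol r_t,\qquad \sigma^r_t(p)^2=k^r(p,p)-k_t(p)^\top(K_t+\lambda I)^{-1}k_t(p),$$
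and the upper confidence bound $\mathrm{ucb}^r_t=\mu^r_t+\beta^r_t\sigma^r_t$. For $\delta\in(0,1)$, the parameters are
$$\beta^r_t=B+\sigma\lambda^{-1/2}\sqrt{2\big(g^r_t+\log(1/\delta)\big)},\qquad g^r_t=\max_{p_1,\dots,p_t}\tfrac12\log\det(I+K_t/\lambda).\tag{1}$$

## 4. Total Welfare design and its guarantee

The Total Welfare (TW) design uses the rewards
$$f^i_t(x)=\sum_{r=1}^R\mathrm{ucb}^r_t(x,x_t^{-i},z_t).\tag{2}$$

Its guarantee depends on the slopes of $\gamma_t$ at the bottom and top corners of $\mathcal D$:
$$\mathbf a_t[j]=\lim_{k\downarrow0}\frac{\gamma_t(k\mathbf e_j)}{k}\in[0,\infty],\qquad \mathbf b_t[j]=\lim_{k\downarrow0}\frac{\gamma_t(\bar{\mathbf x})-\gamma_t(\bar{\mathbf x}-k\mathbf e_j)}{k}\in[0,\infty).$$
These limits exist because, in each coordinate, $\gamma_t$ is monotone and midpoint concave, hence concave. For differentiable welfare, $\mathbf a_t=\nabla\gamma_t(\mathbf 0)$ and $\mathbf b_t=\nabla\gamma_t(\bar{\mathbf x})$.

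**Def 3** (Game curvatures). *The average and worst-case curvatures are the smallest $c_{\rm avg},c_{\rm wc}\in[0,1]$ such that*
$$\sum_{t=1}^T\mathbf b_t\ge(1-c_{\rm avg})\sum_{t=1}^T\mathbf a_t,\qquad \mathbf b_t\ge(1-c_{\rm wc})\,\mathbf a_t\quad\text{for all }t\in[T].$$

For $\bar x=2x_{\max}$, these are Defs 3 and 6 of Sessa et al. (2021) with the denominators cleared.

**Thm 1.** *Run D-SubUCB with parameters (1) and rewards (2), and let*
$$\Delta=N\sum_{t=1}^T\sum_{r=1}^R2\beta^r_t\sigma^r_t(\mathbf x_t,z_t)+\sum_{i=1}^NR^i(T).$$
*With probability at least $1-R\delta$,*
$$W\ge\max\Big\{(1-c_{\rm avg})\,\mathrm{OPT}-\Delta,\ \ \frac{\mathrm{OPT}-\Delta}{1+c_{\rm wc}}\Big\}.\tag{3}$$
*In particular, if $\Delta\ge0$, or if $\Delta$ is replaced by any nonnegative upper bound,*
$$W\ge\alpha\cdot\mathrm{OPT}-\Delta,\qquad\alpha=\max\{1-c_{\rm avg},\,(1+c_{\rm wc})^{-1}\}.\tag{4}$$

The proof is in Appendix A.3. Its idea is to list a played allocation $\mathbf x$ with its $N$ deviations towards an optimum $\mathbf y$, and to sort every coordinate:
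$$\mathbf x,\ (y^1,x^{-1}),\ \dots,\ (y^N,x^{-N})\quad\longrightarrow\quad\mathbf x\wedge\mathbf y,\ \mathbf x,\ \dots,\ \mathbf x,\ \mathbf x\vee\mathbf y.$$
The regrets control the total welfare of the left list, and sorting cannot increase it. The two ends of the right list are symmetric in $\mathbf x$ and $\mathbf y$. The two terms of (3) come from exchanging these roles.

**Relation to the original statement.** Inequality (4) with $\bar x=2x_{\max}$ is the theorem of Sessa et al. (2021). Two points deserve mention.

- The last step of their proof tacitly uses $\Delta\ge0$. For negative $\Delta$, (4) can fail (Example 1 in Appendix B), whereas (3) still holds.
- Their main text claims high probability, and their supplement writes $1-\delta$, the confidence level of a single resource. Using $\delta/R$ in (1) gives level $1-\delta$ overall. Some such adjustment is necessary (Example 2).

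**A smaller box.** By Def 1, lowering $\bar x$ to $x_{\max}$ can only increase $\mathbf b_t$, and hence $\alpha$. For $\gamma_t(\mathbf x)=\sum_j\min\{\mathbf x[j],x_{\max}\}$, it raises $\alpha$ from $1/2$ to $1$.

## 5. Stronger benchmark: Competing with policies

If contexts are seen before acting, a natural benchmark is $\mathrm{OPT}_c=\max_{\boldsymbol\pi:\mathcal Z\to\boldsymbol{\mathcal X}}\sum_t\gamma_t(\boldsymbol\pi(z_t))$. Let $\Delta_c$ be $\Delta$ with each $R^i(T)$ replaced by the contextual regret $\max_{\pi:\mathcal Z\to\mathcal X^i}\sum_t[f^i_t(\pi(z_t))-f^i_t(x^i_t)]$.

In Appendix A.3, inequalities (8) and (11) hold for these quantities when $\mathbf y$ is replaced by the optimal $\boldsymbol\pi(z_t)$ in round $t$. Hence, with the same probability,
$$W\ge\frac{\mathrm{OPT}_c-\Delta_c}{1+c_{\rm wc}}.$$
This recovers the TW part of Thm 3 of Sessa et al. (2021), with the same two provisos.

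## 6. Conclusion

We have derived both approximation factors of D-SubUCB from one sorted list of deviations. The argument needs no marginal contributions of players, and it stays inside the box that contains the allocations.

# Supplementary Material

## A. Supplementary material for Section 4

We recall the confidence bound, prove two elementary lemmas, and deduce Thm 1.

### A.1. The standard confidence bound

**Lemma 1** (Abbasi-Yadkori, 2013). *For each $r$, with probability at least $1-\delta$, we have $|\mu^r_t-\gamma^r|\le\beta^r_t\sigma^r_t$ on $\boldsymbol{\mathcal X}\times\mathcal Z$ for all $t\ge1$.*

Sessa et al. (2021) quote this result without proof. For completeness, Appendix C contains one.

### A.2. Slopes and sorting

**Lemma 2** (Slopes). *For $\mathbf u\le\mathbf v$ in $\mathcal D$,*
$$\langle\mathbf b_t,\mathbf v-\mathbf u\rangle\le\gamma_t(\mathbf v)-\gamma_t(\mathbf u)\le\langle\mathbf a_t,\mathbf v-\mathbf u\rangle.\tag{5}$$

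*Proof.* Changing one coordinate at a time, we may assume $\mathbf v=\mathbf u+k\mathbf e_j$. Cut this move into $m$ steps of length $\varepsilon=k/m$. By Def 1, each step gains at least $\gamma_t(\bar{\mathbf x})-\gamma_t(\bar{\mathbf x}-\varepsilon\mathbf e_j)$ and at most $\gamma_t(\varepsilon\mathbf e_j)$. Add the steps and let $m\to\infty$. □

**Lemma 3** (Sorting). *For DR-submodular $f$ and $\mathbf x,\mathbf y\in\mathcal D$,*
$$\sum_{i=1}^N\big[f(y^i,x^{-i})-f(\mathbf x)\big]\ge f(\mathbf x\wedge\mathbf y)+f(\mathbf x\vee\mathbf y)-2f(\mathbf x).\tag{6}$$

*Proof.* The same nonnegative vector leads from $\mathbf u\wedge\mathbf v$ to $\mathbf u$ and from $\mathbf v$ to $\mathbf u\vee\mathbf v$. Adding it one coordinate at a time, Def 1 gives the familiar inequality
$$f(\mathbf u)+f(\mathbf v)\ge f(\mathbf u\wedge\mathbf v)+f(\mathbf u\vee\mathbf v).\tag{7}$$

List the $N+1$ vectors $\mathbf x,(y^1,x^{-1}),\dots,(y^N,x^{-N})$. Sweep the list from left to right $N$ times, replacing each adjacent pair $(\mathbf u,\mathbf v)$ in turn by $(\mathbf u\wedge\mathbf v,\mathbf u\vee\mathbf v)$. By (7), the sum of $f$ over the list never increases.

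In each coordinate this procedure is bubble sort. Coordinate $j$ holds one copy of $\mathbf y[j]$ and $N$ copies of $\mathbf x[j]$. The final list is therefore $\mathbf x\wedge\mathbf y$, then $N-1$ copies of $\mathbf x$, then $\mathbf x\vee\mathbf y$. Subtract $(N+1)f(\mathbf x)$ from the initial and final sums. □

### A.3. Proof of Thm 1

With probability at least $1-R\delta$, the bound of Lemma 1 holds for all resources. On this event,
$$\gamma^r\le\mathrm{ucb}^r_t\le\gamma^r+2\beta^r_t\sigma^r_t\qquad\text{for all }r,t.$$
Let $\mathbf y$ attain $\mathrm{OPT}$. Then
$$\begin{aligned}
\text{(Def 2)}\qquad\Delta&\ge\sum_{t,i}\Big[f^i_t(y^i)-f^i_t(x^i_t)+\sum_r2\beta^r_t\sigma^r_t(\mathbf x_t,z_t)\Big]\\
\text{(Lemma 1)}\qquad&\ge\sum_{t,i}\big[\gamma_t(y^i,x_t^{-i})-\gamma_t(\mathbf x_t)\big]\\
\text{(Lemma 3)}\qquad&\ge\sum_t\big[\gamma_t(\mathbf x_t\wedge\mathbf y)+\gamma_t(\mathbf x_t\vee\mathbf y)\big]-2W.
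\end{aligned}\tag{8}$$

For any $\mathbf u,\mathbf v\in\mathcal D$, apply the lower bound in (5) to $\mathbf 0\le\mathbf u\wedge\mathbf v$ and to $\mathbf u\le\mathbf u\vee\mathbf v$. The two increments add up to $\mathbf v$, so
$$\gamma_t(\mathbf u\wedge\mathbf v)+\gamma_t(\mathbf u\vee\mathbf v)\ge\gamma_t(\mathbf u)+\langle\mathbf b_t,\mathbf v\rangle.\tag{9}$$

Insert (9) into (8), first with $(\mathbf u,\mathbf v)=(\mathbf x_t,\mathbf y)$ and then with $(\mathbf u,\mathbf v)=(\mathbf y,\mathbf x_t)$. By Def 3 and the bound $\langle\mathbf a_t,\mathbf v\rangle\ge\gamma_t(\mathbf v)$ from (5),
$$2W+\Delta\ \ge\ W+\sum_t\langle\mathbf b_t,\mathbf y\rangle\ \ge\ W+(1-c_{\rm avg})\,\mathrm{OPT},\tag{10}$$
$$2W+\Delta\ \ge\ \mathrm{OPT}+\sum_t\langle\mathbf b_t,\mathbf x_t\rangle\ \ge\ \mathrm{OPT}+(1-c_{\rm wc})\,W.\tag{11}$$
These rearrange to the two bounds in (3). They remain true if $\Delta$ is increased, and $\Delta/(1+c_{\rm wc})\le\Delta$ for $\Delta\ge0$. This gives (4). □

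## B. Necessity of the two provisos

These examples are not used in the proof. Both take $x_{\max}=B=\lambda=\sigma=1$, $\bar x=2$, a fixed $\delta$, and the kernels $k^r(p,p')=\gamma^r(p)\gamma^r(p')$. With $v_t=1+\sum_{s\le t}\gamma^r(p_s)^2$, the estimates become
$$\mu^r_t=\gamma^r\cdot\frac{\sum_{s\le t}\gamma^r(p_s)\,r^r_s}{v_t},\qquad\sigma^r_t=\frac{\gamma^r}{\sqrt{v_t}}.$$
Each player follows a prescribed schedule for as long as its action has maximized its reward in every round. Otherwise it switches permanently to a standard no-regret algorithm. This rule is itself no-regret.

**Example 1** (Inequality (4) can fail for $\Delta<0$). Let $N=2$, $R=4$, $\mathcal X^i=\{\mathbf e_1,\dots,\mathbf e_4\}$ and $\gamma^r=\gamma/4$, where
$$\gamma(\mathbf x,z)=\min\{1,x^1[z]+x^2[4]\}+\min\{1,x^2[z]+x^1[4]\}.$$
Both curvatures equal $1$, so $\alpha=1/2$. The noise is zero, the contexts cycle through $1,2,3$, and $T$ is a multiple of $3$. Both players are scheduled to play $\mathbf e_{z_t}$, which gives $W=2T$. The allocation $(\mathbf e_4,\mathbf e_4)$ shows that $\mathrm{OPT}=2T$.

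Every unilateral change lowers the welfare of a round from $2$ to $1$. The rewards equal the welfare times $1-1/v_t+\beta^r_t/\sqrt{v_t}\ge1$, where $v_t=1+t/4$. So the players keep to the schedule. Any fixed action differs from it in at least $2T/3$ rounds, whence $R^i(T)\le-2T/3$.

The confidence terms sum to $o(T)$. Thus $\alpha\,\mathrm{OPT}-\Delta\ge7T/3-o(T)$, which exceeds $W$ for large $T$.

**Example 2** (Parameters (1) do not give probability $1-\delta$). Let $N=1$, $\mathcal X^1=\{\mathbf 0,\mathbf e_1\}$ and $\mathcal Z=\{0,\dots,R\}$. Let $\gamma^r(\mathbf x,z)=\langle\mathbf 1,\mathbf x\rangle$ if $z\in\{0,r\}$, and $0$ otherwise. The welfare is linear, so $\alpha=1$. The noises are independent standard Gaussians, and (1) gives $\beta_t=1+\sqrt{\log(1+t)+2\log(1/\delta)}$ for every resource.

For three rounds the context is $0$ and the scheduled action is $\mathbf e_1$. The adversary then picks the resource $r$ with the smallest $S=\xi^r_1+\xi^r_2+\xi^r_3$, and repeats context $r$ until $T=\lceil R^{5/4}\rceil$. In these later rounds the scheduled action is $\mathbf 0$, which has reward $0$ and leaves $\mu_t^r$ and $\sigma_t^r$ unchanged. The reward of $\mathbf e_1$ is $(3+S+2\beta_t)/4$.

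As $R\to\infty$, we have $S/\sqrt{6\log R}\to-1$ in probability, while $2\beta_T/\sqrt{5\log R}\to1$. So, with probability tending to one, $\mathbf e_1$ has negative reward in all later rounds. By the law of large numbers, it also has positive reward in the first three.

The player then keeps to the schedule, and $R^1(T)\le0$. The confidence terms sum to $O(R)$, but $\mathrm{OPT}-W=T-3$. Hence (4) fails with probability tending to one, even with $\max\{\Delta,0\}$ in place of $\Delta$.

## C. Proof of the confidence bound

Drop the index $r$. In the RKHS, set
$$\phi_p=k(p,\cdot),\qquad V_t=\lambda I+\sum_{s\le t}\phi_{p_s}\otimes\phi_{p_s},\qquad S_t=\sum_{s\le t}\xi_s\phi_{p_s},\qquad Q_t=\langle S_t,V_t^{-1}S_t\rangle.$$
In this notation the regression formulas read $\mu_t-\gamma=V_t^{-1}(S_t-\lambda\gamma)$ and $\sigma_t(p)^2=\lambda\langle\phi_p,V_t^{-1}\phi_p\rangle$. Cauchy–Schwarz and $V_t\succeq\lambda I$ give
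$$|\mu_t(p)-\gamma(p)|\le\big(B+\sqrt{Q_t/\lambda}\big)\,\sigma_t(p).\tag{12}$$

Let $M_t=\det(I+K_t/\lambda)^{-1/2}\exp(Q_t/2\sigma^2)$, with $M_0=1$. Put $w=\langle\phi_{p_t},V_{t-1}^{-1}\phi_{p_t}\rangle$ and $m=\langle\phi_{p_t},V_{t-1}^{-1}S_{t-1}\rangle$. In round $t$ the determinant is multiplied by $1+w$, and the Sherman–Morrison formula gives
$$Q_t-Q_{t-1}=\xi_t^2-\frac{(\xi_t-m)^2}{1+w}.$$
A Gaussian integral therefore yields
$$\frac{M_t}{M_{t-1}}=\mathbb E_{h\sim\mathcal N(m,\sigma^2w)}\exp\Big(\frac{h\xi_t}{\sigma^2}-\frac{h^2}{2\sigma^2}\Big).$$
For each fixed $h$, the exponential has conditional mean at most $1$, because $\xi_t$ is sub-Gaussian. Thus $M_t$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta$ we have $M_t\le1/\delta$ for all $t$. In that case $Q_t\le2\sigma^2(g_t+\log(1/\delta))$, and (12) proves Lemma 1. □
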